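\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\mmu}{\boldsymbol{\mu}}
\newcommand{\subopt}{\textsc{SubOpt}}

\title{The Regret of a Proxy Objective in One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Buckman, Gelada and Bellemare which bounds the regret of maximizing a proxy objective by an infimum of underestimation errors plus a supremum of overestimation errors. The usual proof introduces a comparator, splits the regret into three terms, estimates two of them, and optimizes over the comparator; tightness is checked separately. We observe that the infimum can be evaluated exactly, and that the theorem then says only that one value of a function is at most its supremum. The reduction is reversible, so the same step identifies every case of equality. We also give one short, self-contained derivation of the resulting guarantees for na\"ive, uncertainty-aware and proximal policy optimization.
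\end{abstract}

\section{Introduction}

In \emph{fixed-dataset policy optimization} (FDPO), a learner must choose a policy using only previously collected transitions. It cannot maximize the true return, so it maximizes an estimate. \citet{bgb}, henceforth BGB, explain why this estimate should be pessimistic. Their main result, Theorem~1, is a regret bound for an arbitrary proxy objective, and their guarantees for particular algorithms are derived from it.

Our contribution is a simpler proof of that theorem, including its tightness claim. The proof consists of two cancellations and one inequality. It needs no comparator and no lemma, and it gives a necessary and sufficient condition for equality. The theorem is elementary and its existing proofs are short, so the saving is modest in absolute terms. Nor is the underlying two-term split of the regret new: it is standard in the study of exploration. What we add is the observation that the infimum in BGB's bound is \emph{exactly} the first term of that split.

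We first prove the theorem and compare the proof with the usual one. We then turn to FDPO, where subtracting two Bellman equations gives a bound for an arbitrary penalty. BGB's Theorems~2, 3 and~4 are three choices of that penalty. None of their lemmas is assumed. Earlier work is discussed in Appendix~\ref{sec:related}.

\section{How the Proxy Bound Reduces to One Inequality}
\label{sec:proxy}

A decision-maker wants to maximize $f$ over a set $\X$, but maximizes $\hat f$ instead. As in BGB, both maxima are assumed to be attained. Ties may be broken arbitrarily, and the supremum below may be $+\infty$.

\begin{theorem}[BGB's Theorem 1, with the cases of equality]
\label{thm:main}
Let $f,\hat f:\X\to\R$, let $x^*$ maximize $f$, and let $\hat x^*$ maximize $\hat f$. Then
\begin{equation}
\label{eq:main}
f(x^*)-f(\hat x^*)\le
\underbrace{\inf_{x\in\X}\Bigl([f(x^*)-f(x)]+[f(x)-\hat f(x)]\Bigr)}_{\textsc{(a)}}
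+\underbrace{\sup_{x\in\X}\Bigl(\hat f(x)-f(x)\Bigr)}_{\textsc{(b)}}.
\end{equation}
The bound is tight: equality holds if and only if $\hat x^*$ also maximizes $\hat f-f$.
\end{theorem}

\begin{proof}
Inside the infimum $f(x)$ cancels, so $\textsc{(a)}=f(x^*)-\hat f(\hat x^*)$. Subtracting this number from both sides turns \eqref{eq:main} into
\begin{equation}
\label{eq:reduced}
\hat f(\hat x^*)-f(\hat x^*)\le\sup_{x\in\X}\Bigl(\hat f(x)-f(x)\Bigr),
\end{equation}
which is true, with equality exactly when $\hat x^*$ attains the supremum. That happens, for instance, when $\X$ is finite and $\hat f=-f$, since then $\hat f-f=2\hat f$.
\end{proof}

It is worth reading the two terms in this light. Term \textsc{(a)} looks like a trade-off, to be resolved by finding a choice that is both good and not much underestimated. In fact it is just $\max f-\max\hat f$, and the decision-maker's own choice always attains the infimum. Writing $e:=\hat f-f$ for the overestimation, we have the identity
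\begin{equation}
\label{eq:identity}
f(x^*)-f(\hat x^*)=\textsc{(a)}+e(\hat x^*).
\end{equation}
All of the slack in \eqref{eq:main} therefore lies in term \textsc{(b)}, which replaces $e(\hat x^*)$ by $\sup e$.

For comparison, the usual proof fixes a comparator $x$ and inserts two pairs of terms:
\[
f(x^*)-f(\hat x^*)=[f(x^*)-\hat f(x)]+[\hat f(x)-\hat f(\hat x^*)]+[\hat f(\hat x^*)-f(\hat x^*)].
\]
It discards the middle bracket, bounds the last one, takes an infimum over $x$, and inserts a third pair of terms to reach the stated form. Tightness requires a separate calculation. Both proofs use the fact that $\hat x^*$ maximizes $\hat f$. But the usual proof spends this fact on an inequality, whose loss the infimum later recovers, whereas ours uses it to compute \textsc{(a)}. The comparator, the inserted terms and one of the two estimates disappear.

The remaining estimate is the content of the theorem. On a finite set, any function $e$ and any point $y$ arise as $\hat f-f$ and $\hat x^*$: take $\hat f$ to be the indicator of $y$, and $f=\hat f-e$. So on finite sets the bound is a restatement of the fact that $e(y)\le\max e$.

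Finally, although Theorem~\ref{thm:main} does not need it, tightness holds in a stronger sense. Regret is nonnegative, so $\textsc{(a)}+\textsc{(b)}\ge0$, and every finite pair of values allowed by this constraint occurs with equality. No smaller function of the two terms can bound the regret.

\begin{proposition}[Tightness at every value]
\label{prop:tight}
For all real $a,b$ with $a+b\ge0$, there is a two-point problem with a unique proxy maximizer in which $\textsc{(a)}=a$, $\textsc{(b)}=b$, and the regret is $a+b$.
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:tightproof}.
\end{proof}

\section{FDPO Background}
\label{sec:background}

We use BGB's setting. The environment $\M$ is a Markov decision process with mean rewards $\rr\in[0,1]^{\mathcal S\times\mathcal A}$, transition matrix $P$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. We take the state and action spaces $\mathcal S,\mathcal A$ to be finite.\footnote{The proofs are unchanged for countable spaces when all vectors involved are bounded.} For a stationary policy $\pi$, the matrix $A^\pi$ averages over actions: $(A^\pi\mathbf q)(s)=\sum_a\pi(a|s)\mathbf q(s,a)$. The true value $\vv_\M^\pi\in[0,\frac1{1-\gamma}]^{\mathcal S}$ satisfies
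\begin{equation}
\label{eq:true}
\vv_\M^\pi=A^\pi(\rr+\gamma P\vv_\M^\pi).
\end{equation}
Let $\pi^*$ maximize $\E_\rho[\vv_\M^\pi]$, and put $\subopt(\pi):=\E_\rho[\vv_\M^{\pi^*}-\vv_\M^\pi]$.

A random dataset $D$ determines empirical rewards $\rr_D$, a stochastic matrix $P_D$, and an empirical policy $\hat\pi_D$. How these are filled in where there is no data will not matter. Define the empirical visitation matrix and the one-step error by
\begin{align*}
G^\pi&:=(I-\gamma A^\pi P_D)^{-1}=\sum_{t\ge0}(\gamma A^\pi P_D)^t,\\
\Delta^\pi(\vv)&:=A^\pi(\rr_D+\gamma P_D\vv)-A^\pi(\rr+\gamma P\vv).
\end{align*}
The series converges because $A^\pi P_D$ is stochastic, and it shows that $G^\pi$ has nonnegative entries. Inequalities and absolute values of vectors are entrywise.

\begin{definition}[Uncertainty, following BGB]
\label{def:unc}
A data-dependent family of vectors $\uu^\pi\in\R^{\mathcal S}$ is a \emph{Bellman uncertainty function} if, with probability at least $1-\delta$, we have $|\Delta^\pi(\vv)|\le\uu^\pi$ for all $\pi$ and all $\vv\in[0,\frac1{1-\gamma}]^{\mathcal S}$. A family $\mmu^\pi$ is a \emph{value uncertainty function} if the same is true of the inequality $G^\pi|\Delta^\pi(\vv)|\le\mmu^\pi$.
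\end{definition}

Since $G^\pi$ is nonnegative, each Bellman uncertainty function $\uu^\pi$ has a \emph{corresponding} value uncertainty function $\mmu^\pi=G^\pi\uu^\pi$. As in BGB's theorems, the uncertainty function is a hypothesis; we do not study how to construct one.

Taking $f(\pi)=\E_\rho[\vv_\M^\pi]$, and $\hat f(\pi)$ to be any estimate of it, turns Theorem~\ref{thm:main} into BGB's Corollary~1. The next section applies this to a concrete class of estimates.

\section{Penalized Algorithms}
\label{sec:penalized}

BGB's na\"ive, uncertainty-aware and proximal families differ only in what they subtract from the empirical Bellman equation, so we treat them together.

\begin{definition}
Let $\pp^\pi\in\R^{\mathcal S}$ be any family of penalties, possibly depending on $D$. A \emph{penalized algorithm} evaluates each policy by the unique solution of
\begin{equation}
\label{eq:pen}
\vv_D^\pi=A^\pi(\rr_D+\gamma P_D\vv_D^\pi)-\pp^\pi,
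\end{equation}
and returns a maximizer $\hat\pi^*$ of $\E_\rho[\vv_D^\pi]$, which is assumed to exist.
\end{definition}

\begin{theorem}[Penalized FDPO suboptimality bound]
\label{thm:pen}
Let $\mmu^\pi$ be any value uncertainty function, and put $m(\pi):=\E_\rho[\mmu^\pi]$ and $c(\pi):=\E_\rho[G^\pi\pp^\pi]$. With probability at least $1-\delta$,
\[
\subopt(\hat\pi^*)\le\inf_\pi\Bigl(\subopt(\pi)+m(\pi)+c(\pi)\Bigr)+m(\hat\pi^*)-c(\hat\pi^*).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:penproof}.
\end{proof}

The accumulated penalty $c$ is added at the competing policy and subtracted at the selected one. Bounding the selected policy's term by a supremum gives BGB's three guarantees, with their constants.

\begin{corollary}[BGB's Theorems 2, 3 and 4]
\label{cor:three}
Let $\alpha\in[0,1]$. Each of the following bounds holds with probability at least $1-\delta$.
\begin{enumerate}
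\item \emph{Na\"ive.} If $\pp^\pi=0$, then
\[
\subopt(\hat\pi^*)\le\inf_\pi\bigl(\subopt(\pi)+m(\pi)\bigr)+\sup_\pi m(\pi).
\]
\item \emph{Uncertainty-aware.} If $\pp^\pi=\alpha\uu^\pi$ for a Bellman uncertainty function $\uu^\pi$, and $\mmu^\pi$ is the corresponding value uncertainty function, then
\[
\subopt(\hat\pi^*)\le\inf_\pi\bigl(\subopt(\pi)+(1+\alpha)m(\pi)\bigr)+(1-\alpha)\sup_\pi m(\pi).
\]
\item \emph{Proximal.} Let $\mathrm{TV}_{\mathcal S}(\pi,\hat\pi_D)$ be the vector of state-wise total variation distances, and put $\tau(\pi):=\E_\rho[G^\pi\,\mathrm{TV}_{\mathcal S}(\pi,\hat\pi_D)]/(1-\gamma)^2$. If $\pp^\pi=\alpha\,\mathrm{TV}_{\mathcal S}(\pi,\hat\pi_D)/(1-\gamma)^2$, then
\[
\subopt(\hat\pi^*)\le\inf_\pi\bigl(\subopt(\pi)+m(\pi)+\alpha\tau(\pi)\bigr)+\sup_\pi\bigl(m(\pi)-\alpha\tau(\pi)\bigr).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:pen}, where $c$ equals $0$, $\alpha m$ and $\alpha\tau$ respectively, and use $m(\hat\pi^*)-c(\hat\pi^*)\le\sup_\pi(m(\pi)-c(\pi))$.
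\end{proof}

BGB state the proximal bound for state-action-wise decomposable value uncertainty functions. That restriction is not needed here.

\section{Discussion and Conclusion}

Once its infimum is evaluated, the proxy regret bound is the inequality $e(\hat x^*)\le\sup e$. This one observation proves the bound, measures its slack, and determines when it is attained.

\paragraph{The source of the asymmetry.} Identity~\eqref{eq:identity} charges for overestimation only at the selected point. A supremum enters because that point depends on the errors, so a guarantee given in advance must cover whichever point is selected. Underestimation enters only through $\max\hat f$, and one good, accurately scored point is enough to keep that maximum high.

\paragraph{The role of the MDP.} Sequential structure is used once, to express $e(\pi)$ as a visitation-weighted sum of one-step errors and penalties. Nothing in that calculation depends on the form of the penalty, which is why the three families need no separate proofs.

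\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:tight}}
\label{sec:tightproof}

Take $\X=\{0,1\}$, with
\[
f(0)=0,\qquad f(1)=a+b,\qquad \hat f(0)=b,\qquad \hat f(1)=b-1.
\]
The unique maximizer of $\hat f$ is $0$, and $\max f=a+b$, so the regret is $a+b$ and $\textsc{(a)}=\max f-\max\hat f=a$. Also $e(0)=b$ and $e(1)=b-1-(a+b)<b$, so $\textsc{(b)}=b$. \qed

\subsection{Proof of Theorem~\ref{thm:pen}}
\label{sec:penproof}

Subtracting \eqref{eq:true} from \eqref{eq:pen} gives
\[
\vv_D^\pi-\vv_\M^\pi=\gamma A^\pi P_D(\vv_D^\pi-\vv_\M^\pi)+\Delta^\pi(\vv_\M^\pi)-\pp^\pi,
\]
that is, $\vv_D^\pi-\vv_\M^\pi=G^\pi\bigl(\Delta^\pi(\vv_\M^\pi)-\pp^\pi\bigr)$. Put $f(\pi)=\E_\rho[\vv_\M^\pi]$, $\hat f(\pi)=\E_\rho[\vv_D^\pi]$ and $e=\hat f-f$. Because $G^\pi$ is nonnegative, on the event in Definition~\ref{def:unc} every policy satisfies
\[
|e(\pi)+c(\pi)|=\bigl|\E_\rho[G^\pi\Delta^\pi(\vv_\M^\pi)]\bigr|\le m(\pi).
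\]
Hence $-e\le m+c$ and $e\le m-c$. Substituting these into \eqref{eq:identity}, which here reads
\[
\subopt(\hat\pi^*)=\inf_\pi\bigl(\subopt(\pi)-e(\pi)\bigr)+e(\hat\pi^*),
\]
proves the theorem. \qed

\section{Related Work}
\label{sec:related}

\paragraph{The original proof.} The bound \eqref{eq:main} and the three bounds of Corollary~\ref{cor:three} are due to \citet{bgb}. Their Appendix~C.1 proves \eqref{eq:main} by the comparator argument recalled in Section~\ref{sec:proxy}. Their Appendix~C.2 argues tightness using $f(x)=x$ and $\hat f\equiv1$ on $\{0,1\}$. As printed, that example breaks the tie at $\hat x^*=1$, which makes the two sides $0$ and $1$. The equality condition shows that the intended choice is $\hat x^*=0$, where $\hat f-f$ is largest.

\paragraph{Comparator arguments.} Adding and subtracting the proxy is classical for empirical risk minimization \citep[Chapter~8]{dgl}. The shortest versions we know in offline learning are those of \citet[Section~3]{lms} and \citet[Section~8.1.2]{zw}. Both treat the case $\hat f\le f$, and both use a comparator and two inequalities. See also \citet[Section~4]{jx}, the Bellman-level decomposition of \citet[Lemma~3.1]{jyw}, and, for a recent use of the three-term split with general objectives, \citet[Appendix~A.3]{csaky}.

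\paragraph{Exploration.} With \textsc{(a)} replaced by $\max f-\max\hat f$, identity~\eqref{eq:identity} is the familiar division of regret into a ``pessimism'' term and an ``estimation'' term; see \citet{ovrw} and \citet[Section~5.1]{acj}. This is the closest antecedent of our proof. We have not seen it identified with BGB's infimum, or used to characterize equality in \eqref{eq:main}, though so elementary an observation may well have been made before. The tendency of $e(\hat x^*)$ to be positive is the optimizer's curse of \citet{sw}.

\paragraph{Penalized evaluation.} The subtraction in Appendix~\ref{sec:penproof} is the standard proof of the simulation lemma, a result which goes back to \citet{ks}. Versions of it appear as BGB's Lemma~1 and as the telescoping lemma of \citet{mopo}, whose main theorem is a counterpart of the uncertainty-aware bound at $\alpha=1$. \citet[Proposition~1]{clrs} give a similar interpolation between plug-in and pessimistic rules on a finite menu of policies. Section~\ref{sec:penalized} claims no new technique; it shows that the passage from Theorem~\ref{thm:main} to the FDPO guarantees takes a single calculation.

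\end{document}
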